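# A Short Convergence Proof for Cyclic and Simultaneous Iterative Methods for the Multiple-Sets Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Wen, Peng and Tang proposed a cyclic and a simultaneous method with self-adaptive step size for the multiple-sets split feasibility problem in Hilbert spaces. We give one short, self-contained proof that both methods converge weakly to a solution, provided that a solution exists and the weights of the simultaneous method are positive. The gradient step and the projection step are written as the same recurrence, so that one descent estimate and one feasibility argument serve for all constraints in both spaces. The relaxed methods, for level sets of convex functions whose subdifferentials are nonempty and bounded on bounded sets, need one further inequality.

**Keywords** Multiple-sets split feasibility problem · Self-adaptive step size · Fejér monotonicity · Weak convergence

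**Mathematics Subject Classification** 90C25 · 90C30 · 47J25

## 1 Introduction

The multiple-sets split feasibility problem (MSSFP) asks for a point that lies in finitely many closed convex sets and is mapped by a given linear operator into finitely many others. Censor et al. [1] introduced it as a model for inverse problems, and Xu [2] studied cyclic and simultaneous methods for it. The step sizes in these works depend on the norm of the operator. For one set in each space, López et al. [3] removed this dependence with a step size of Polyak's type. Wen, Peng and Tang [4] combined that step size with Xu's methods. Their main result is the weak convergence of the resulting sequences [4, Theorems 3.1 and 3.2]. They also treated relaxed versions [4, Theorems 4.1 and 4.2], which project onto half-spaces as in Yang [5].

Wang et al. [6] later placed these methods in a larger family and filled gaps in the original analysis. Another approach runs through the theory of quasi-nonexpansive operators. One shows that the gradient step is strongly quasi-nonexpansive and satisfies a demiclosedness principle, and then that these properties survive composition; see Cegielski [7] and Cegielski et al. [8]. For a related cyclic fixed-point algorithm, Wang and Cui [9] gave a simplified proof.

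The arguments in [4,7,8] view an iteration as the composition of two different operations, each with its own analysis. The aim of this paper is to remove that distinction. Both operations subtract a nonnegative combination of projection residuals, pulled back to the first space. The same combination of the squared residuals is a single number which controls the progress towards the solution set, the length of the step and the violation of the constraints in use. Weak convergence follows once this number is seen to tend to zero. We obtain all four theorems of [4] under their original hypotheses, except that the simultaneous weights must be positive. With a zero weight the original statements are false (Example 5.1).

The contribution is this shorter route, and its ingredients have earlier sources. The two families of constraints appear on an equal footing in the proximity function of [1], and constraints with different linear maps are studied in [10]. When all these maps are the identity, our recurrence is an extrapolated parallel projection method of the kind analysed by Combettes [11]. Alternating the two kinds of operators on even and odd indices occurs, for a different algorithm, in [12, Theorem 3.1(iii)]. Shifting an index to the next use of a constraint is standard for intermittent controls [13], and the final step is Opial's argument [14].

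Section 2 fixes the notation and recalls the elementary facts that we use. Section 3 proves the main theorem, and Sect. 4 treats the relaxed methods. Section 5 compares the proof with earlier ones, and Sect. 6 concludes.

## 2 Preliminaries

All Hilbert spaces are real, $I$ is the identity, and $\to$ and $\rightharpoonup$ stand for strong and weak convergence. A weak cluster point of a sequence is the weak limit of a subsequence. Every bounded sequence has one, and bounded linear operators preserve weak convergence.

The projection $P_D$ onto a nonempty closed convex set $D$ satisfies $\langle y-P_Dy,\,z-P_Dy\rangle\le 0$ for all $y$ and all $z\in D$. Equivalently,

$$\|y-P_Dy\|^2\le\langle y-P_Dy,\;y-z\rangle,\qquad z\in D. \tag{1}$$

This is the only property of projections that we need. It also shows that $D$ contains the weak limits of its sequences: if $z_k\in D$ and $z_k\rightharpoonup y$, then taking $z=z_k$ in (1) gives $y=P_Dy$.

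**Lemma 2.1** (cf. [13,14]) *Let $S$ be a nonempty subset of a Hilbert space. Suppose that $\|y_k-z\|$ is nonincreasing in $k$ for each $z\in S$, and that all weak cluster points of $\{y_k\}$ lie in $S$. Then $\{y_k\}$ converges weakly to a point of $S$.*

*Proof* The sequence is bounded, so it suffices to show that any two weak cluster points $a,b$ coincide. Since $a,b\in S$, the numbers $2\langle y_k,a-b\rangle=\|y_k-b\|^2-\|y_k-a\|^2+\|a\|^2-\|b\|^2$ converge. Hence $\langle a,a-b\rangle=\langle b,a-b\rangle$, that is, $a=b$. □

Let $A:H_1\to H_2$ be a bounded linear operator between Hilbert spaces. Let $C_1,\dots,C_t\subseteq H_1$ and $Q_1,\dots,Q_r\subseteq H_2$ be nonempty, closed and convex. The solution set of the MSSFP is

$$\Omega:=\{x\in H_1:\ x\in C_i\text{ for all } i,\ \ Ax\in Q_j\text{ for all } j\}.$$

For fixed $\beta_1,\dots,\beta_r>0$, put

$$p(x):=\frac12\sum_{j=1}^r\beta_j\|(I-P_{Q_j})Ax\|^2,\qquad \nabla p(x):=\sum_{j=1}^r\beta_jA^*(I-P_{Q_j})Ax. \tag{2}$$

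The second formula may be read as a definition, since differentiability plays no role below. The step size of [4] at a point $x_n$ is

$$\lambda_n:=\frac{\rho_n\,p(x_n)}{\|\nabla p(x_n)\|^2},\qquad 0<\underline\rho\le\rho_n\le\overline\rho<4. \tag{3}$$

If $\nabla p(x_n)=0$, the value of $\lambda_n$ has no effect on the iteration, and we set $\lambda_n:=1$. The Cauchy–Schwarz inequality gives $\|\nabla p(x)\|^2\le 2Lp(x)$ with $L:=\|A\|^2\sum_j\beta_j$. Thus $\lambda_n\ge\underline\rho/(2L)$ whenever $\nabla p(x_n)\ne0$, and so

$$\inf_n\lambda_n>0. \tag{4}$$

## 3 Convergence of the Cyclic and Simultaneous Iteration Methods

The following statement combines Theorems 3.1 and 3.2 of [4]. We write $[n]:=(n\bmod t)+1$.

**Theorem 3.1** *Let $\Omega\neq\emptyset$ and $x_0\in H_1$, and let $\lambda_n$ be given by (3). Let $\{x_n\}$ be generated either by the cyclic method*

$$x_{n+1}=P_{C_{[n]}}\big(x_n-\lambda_n\nabla p(x_n)\big),\qquad n\ge0,$$

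*or by the simultaneous method*

$$x_{n+1}=\sum_{i=1}^t w_iP_{C_i}\big(x_n-\lambda_n\nabla p(x_n)\big),\qquad n\ge 0,$$

*where $w_i>0$ and $\sum_iw_i=1$. Then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof* **Step 1: a single recurrence.** List the $t+r$ constraints as $B_\ell x\in D_\ell$, where $(B_i,D_i):=(I,C_i)$ and $(B_{t+j},D_{t+j}):=(A,Q_j)$. Put $y_{2n}:=x_n$ and $y_{2n+1}:=x_n-\lambda_n\nabla p(x_n)$. Then

$$y_{k+1}=y_k-\sum_\ell a_\ell^k\,B_\ell^*e_\ell^k,\qquad e_\ell^k:=(I-P_{D_\ell})B_\ell y_k. \tag{5}$$

For $k=2n$ the nonzero coefficients are $a_{t+j}^k=\lambda_n\beta_j$. For $k=2n+1$ they are $a_{[n]}^k=1$ in the cyclic method and $a_i^k=w_i$ in the simultaneous method. With $\mu:=\max\{1,\overline\rho/2\}<2$ we have

$$\|y_{k+1}-y_k\|^2\le\mu\,\delta_k,\qquad\text{where }\ \delta_k:=\sum_\ell a_\ell^k\|e_\ell^k\|^2. \tag{6}$$

For odd $k$ this follows from the convexity of $\|\cdot\|^2$. For $k=2n$ it follows from (3), because $\lambda_n^2\|\nabla p(x_n)\|^2\le\rho_n\lambda_np(x_n)=\rho_n\delta_k/2$.

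**Step 2: descent.** Let $z\in\Omega$. By (1), $\langle e_\ell^k,B_\ell y_k-B_\ell z\rangle\ge\|e_\ell^k\|^2$ for every $\ell$. Therefore

$$\begin{aligned}\|y_{k+1}-z\|^2&=\|y_k-z\|^2-2\sum_\ell a_\ell^k\langle e_\ell^k,B_\ell y_k-B_\ell z\rangle+\|y_{k+1}-y_k\|^2\\&\le\|y_k-z\|^2-(2-\mu)\,\delta_k.\end{aligned} \tag{7}$$

So $\|y_k-z\|$ is nonincreasing and $\delta_k\to0$. By (6), $y_{k+1}-y_k\to0$.

**Step 3: feasibility.** Fix $\ell$. By (4) and the list of coefficients, there is $\varepsilon>0$ such that for every $k$ some $k'\in\{k,\dots,k+2t-1\}$ has $a_\ell^{k'}\ge\varepsilon$. The point $v_k:=B_\ell y_{k'}-e_\ell^{k'}$ satisfies

$$\|v_k-B_\ell y_k\|\le\|B_\ell\|\,\|y_{k'}-y_k\|+\sqrt{\delta_{k'}/\varepsilon}\ \to\ 0. \tag{8}$$

If $y_k\rightharpoonup\hat x$ along a subsequence, then $v_k\rightharpoonup B_\ell\hat x$ along the same subsequence. But $v_k=P_{D_\ell}B_\ell y_{k'}\in D_\ell$, so $B_\ell\hat x\in D_\ell$. As $\ell$ was arbitrary, $\hat x\in\Omega$. By Lemma 2.1, $\{y_k\}$ converges weakly to a point of $\Omega$, and so does its subsequence $\{x_n\}$. □

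## 4 Convergence of the Relaxed Cyclic and Simultaneous Iteration Methods

In this section the sets are described by inequalities. As in [4, Sect. 4], we assume the following.

(A) $C_i=\{x:c_i(x)\le0\}$ and $Q_j=\{y:q_j(y)\le0\}$, where $c_i:H_1\to\mathbb R$ and $q_j:H_2\to\mathbb R$ are convex, have a subgradient at every point, and have subdifferentials that are bounded on bounded sets.

Recall that $\zeta\in\partial f(u)$ means $f(v)\ge f(u)+\langle\zeta,v-u\rangle$ for all $v$. Given $x_n$, choose $\xi_i^n\in\partial c_i(x_n)$ and $\eta_j^n\in\partial q_j(Ax_n)$, and put

$$\begin{aligned}C_i^n&:=\{x:\ c_i(x_n)+\langle\xi_i^n,x-x_n\rangle\le0\},\\ Q_j^n&:=\{y:\ q_j(Ax_n)+\langle\eta_j^n,y-Ax_n\rangle\le0\}.\end{aligned}$$

These closed convex sets contain $C_i$ and $Q_j$, respectively. Define $p_n$ and $\nabla p_n$ by (2) with $Q_j^n$ in place of $Q_j$. The next statement combines Theorems 4.1 and 4.2 of [4].

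**Theorem 4.1** *Let $\Omega\ne\emptyset$ and $x_0\in H_1$, and assume (A). Let $\lambda_n$ be given by (3) with $p_n$ in place of $p$. Let $\{x_n\}$ be generated either by*

$$x_{n+1}=P_{C^n_{[n]}}\big(x_n-\lambda_n\nabla p_n(x_n)\big),\qquad n\ge0,$$

*or by*

$$x_{n+1}=\sum_{i=1}^tw_iP_{C_i^n}\big(x_n-\lambda_n\nabla p_n(x_n)\big),\qquad n\ge0,$$

*where $w_i>0$ and $\sum_iw_i=1$. Then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof* Number the constraints as before. Write $f_\ell$, $\zeta_\ell^n$ and $D_\ell^n$ for the function, the chosen subgradient and the relaxed set of the $\ell$th constraint. Define $y_k$ with $p_n$ in place of $p$, and use $D_\ell^{\lfloor k/2\rfloor}$ in place of $D_\ell$ in the definition of $e_\ell^k$.

The derivations of (4)–(6) do not depend on which sets are projected onto. That of (7) requires only that each such set be closed, convex and contain the corresponding point $B_\ell z$, and (8) is a consequence of (4)–(7). Hence (4)–(8) remain valid. The only change is that now $v_k\in D_\ell^m$, where $m=m(k):=\lfloor k'/2\rfloor$.

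Since $x_m=y_{2m}$ and $|2m-k|\le2t$, we have $x_m-y_k\to0$, and then $B_\ell x_m-v_k\to0$ by (8). The subgradients $\zeta_\ell^m$ are bounded, by (7) and (A). Let $y_k\rightharpoonup\hat x$ along a subsequence, and take $\zeta\in\partial f_\ell(B_\ell\hat x)$. The subgradient inequality and the inclusion $v_k\in D_\ell^m$ give

$$\begin{aligned}f_\ell(B_\ell\hat x)&\le f_\ell(B_\ell x_m)+\langle\zeta,B_\ell(\hat x-x_m)\rangle\\&\le\langle\zeta_\ell^m,B_\ell x_m-v_k\rangle+\langle\zeta,B_\ell(\hat x-x_m)\rangle.\end{aligned} \tag{9}$$

Both terms in the last line tend to zero along the subsequence. Thus $f_\ell(B_\ell\hat x)\le0$ for every $\ell$, so $\hat x\in\Omega$. Lemma 2.1 finishes the proof. □

## 5 Comparison with Earlier Proofs

Table 1 lists the tools used at each stage of the original proofs, of the operator-theoretic approach, and of the proof above. The middle column follows [7, Theorem 8 and Corollaries 10 and 11], which concern one operator in each space. The full texts of [6] and [9] were not available for this comparison.

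**Table 1** Tools used in three approaches to weak convergence

| Stage | Wen, Peng and Tang [4] | Operator approach [7] | This paper |
|---|---|---|---|
| Descent | An estimate for the gradient step, nonexpansiveness, and a second estimate for the projection step | Strong quasi-nonexpansiveness of the Landweber operator, and a theorem on compositions | Inequality (7) |
| Vanishing residuals | Lipschitz continuity of $\nabla p$ for the $Q_j$, and a comparison of two limits for the $C_i$ | Asymptotic regularity, and an estimate recovering the residual from the step | Contained in $\delta_k\to0$ |
| Feasibility of cluster points | Separate arguments in $H_1$ and $H_2$, with the demiclosedness principle | Demiclosedness, transferred through $A$ and then through the composition | Inequality (8), for all constraints |
| Conclusion | Opial's lemma, after a separate proof for each method | A general convergence theorem for sequences of operators | Opial's lemma |

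The proof above also covers a point that is missing in [4]. After its formulas (20) and (39), that paper extracts from a given weakly convergent subsequence $\{x_{n_k}\}$ a further subsequence on which $[n_k]$ equals a prescribed $i$. This need not be possible: for $n_k=kt$ only $i=1$ occurs. Passing from $k$ to $k'$ in Step 3 avoids the difficulty. We claim no priority for the repair; see [6].

Finally, Theorems 3.2 and 4.2 of [4] are printed with $w_i\in[0,1]$, although their proofs need $w_i>0$. Positivity cannot be dropped.

*Example 5.1* Let $H_1=H_2=\mathbb R$, $A=I$, $C_1=\mathbb R$, $C_2=(-\infty,0]$ and $Q_1=(-\infty,1]$, so that $\Omega=(-\infty,0]$. Take $(w_1,w_2)=(1,0)$, $\beta_1=\rho_n=1$ and $x_0=2$. The simultaneous method gives $\lambda_n=1/2$ and $x_n=1+2^{-n}\to1\notin\Omega$. With $c_1\equiv-1$, $c_2(x)=x$ and $q_1(y)=y-1$, the relaxed method produces the same sequence.

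When some weights vanish, Theorems 3.1 and 4.1 still apply to the problem from which the unused sets $C_i$ have been deleted.

## 6 Conclusions

After each iteration is split into two halves, the cyclic and simultaneous methods of Wen, Peng and Tang become instances of the recurrence (5). For a consistent problem, and with positive weights in the simultaneous case, their weak convergence in arbitrary real Hilbert spaces follows from the estimates (6)–(8), over the whole range $0<\underline\rho\le\rho_n\le\overline\rho<4$. Under assumption (A), inequality (9) extends the result to the relaxed methods. Apart from elementary inner-product calculations, the proof rests only on the projection inequality (1) and the existence of weakly convergent subsequences of bounded sequences.

## References

1. Censor, Y., Elfving, T., Kopf, N., Bortfeld, T.: The multiple-sets split feasibility problem and its applications for inverse problems. Inverse Probl. **21**, 2071–2084 (2005)
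2. Xu, H.K.: A variable Krasnosel'skii–Mann algorithm and the multiple-set split feasibility problem. Inverse Probl. **22**, 2021–2034 (2006)
3. López, G., Martín-Márquez, V., Wang, F., Xu, H.K.: Solving the split feasibility problem without prior knowledge of matrix norms. Inverse Probl. **28**, 085004 (2012)
4. Wen, M., Peng, J., Tang, Y.: A cyclic and simultaneous iterative method for solving the multiple-sets split feasibility problem. J. Optim. Theory Appl. **166**, 844–860 (2015)
5. Yang, Q.: The relaxed CQ algorithm solving the split feasibility problem. Inverse Probl. **20**, 1261–1266 (2004)
6. Wang, J., Hu, Y., Yu, C.K.W., Zhuang, X.: A family of projection gradient methods for solving the multiple-sets split feasibility problem. J. Optim. Theory Appl. **183**, 520–534 (2019)
7. Cegielski, A.: Landweber-type operator and its properties. arXiv:1411.1904 (2014)
8. Cegielski, A., Reich, S., Zalas, R.: Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators. arXiv:1812.07450 (2018)
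9. Wang, F., Cui, H.: Convergence of a cyclic algorithm for the split common fixed point problem without continuity assumption. Math. Model. Anal. **18**, 537–542 (2013)
10. Reich, S., Truong, M.T., Mai, T.N.H.: The split feasibility problem with multiple output sets in Hilbert spaces. Optim. Lett. **14**, 2335–2353 (2020)
11. Combettes, P.L.: Hilbertian convex feasibility problem: convergence of projection methods. Appl. Math. Optim. **35**, 311–330 (1997)
12. Cegielski, A., Gibali, A., Reich, S., Zalas, R.: Outer approximation methods for solving variational inequalities defined over the solution set of a split convex feasibility problem. arXiv:1908.07398 (2019)
13. Bauschke, H.H., Borwein, J.M.: On projection algorithms for solving convex feasibility problems. SIAM Rev. **38**, 367–426 (1996)
14. Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Am. Math. Soc. **73**, 591–597 (1967)
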